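# A DIRECT APPROACH TO UNDISCOUNTED OPTIMAL CONTROL OF PARABOLIC SYSTEMS AND STATIONARY HAMILTON–JACOBI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Cannarsa and Da Prato asserts that a stabilizable semilinear parabolic control problem has optimal pairs, that its value function is a generalized viscosity solution of the Hamilton–Jacobi equation, and that a feedback formula holds. Examples show that this statement needs correction. The corrected theorem is derived from one convergence lemma and dynamic programming, without the maximum principle.

For stabilizable problems whose states exist globally, optimal pairs exist, the value function is a generalized viscosity solution exactly when it is Lipschitz on bounded sets, and the feedback formula holds wherever the superdifferential is nonempty. The last two provisos are automatic if the control operator has a bounded right inverse. For nonlinearities defined only on an interpolation space, the approximating solutions are understood as value functions.

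**Key words.** optimal control, infinite horizon, Hamilton–Jacobi equations, viscosity solutions, analytic semigroups

**AMS(MOS) subject classifications.** 49L20, 49L25, 34G20

## 1. Introduction and setting of the problem

Let $X$ and $U$ be separable reflexive Banach spaces, both with norm written $|\ |$. A mapping is of class $C^{k,1}_{\rm loc}$ if it and its derivatives up to order $k$ are Lipschitz on bounded sets. We consider the problem of minimizing $J_\infty(u,x)$, where

$$J_t(u,x)=\int_0^t\{g(y(s))+h(u(s))\}\,ds,\qquad 0\le t\le\infty,\tag{1.1}$$

and the *state* $y$ is the mild solution of

$$y'=Ay+F(y)+Bu,\qquad y(0)=x.\tag{1.2}$$

The *value function* is $V_\infty(x)=\inf_uJ_\infty(u,x)$. A minimizer and its state form an *optimal pair*. The problem is called *stable* if $V_\infty$ is finite everywhere. Its Hamilton–Jacobi equation is

$$H(B^*DV(x))-\langle Ax+F(x),DV(x)\rangle=g(x),\qquad H(w)=\sup_{v\in U}\{-\langle v,w\rangle-h(v)\}.\tag{1.3}$$

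Cannarsa and Da Prato [6] work under either of the following sets of hypotheses.

**(SL)**

- (i) $A$ is the generator of an analytic semigroup with $\|e^{tA}\|\le e^{\omega t}$, $D(A)$ is compactly embedded in $X$, and $B\in\mathscr L(U;X)$.
- (ii) $g:X\to[0,\infty[$ and $h:U\to\mathbf R$ are $C^{1,1}_{\rm loc}$, $h$ is strictly convex, and $h(u)\ge\gamma|u|^p$ with $\gamma>0$, $p>1$.
- (iii) $F:X\to X$ is $C^{1,1}_{\rm loc}$, and $\langle F(x),x^*\rangle\le a|x|$ whenever $x^*\in\partial|x|$.

**(SL′)**

- (i) (SL)(i) and (ii) are satisfied.
- (ii) There are $\alpha\in\,]0,1-1/p[$ and a Banach space $Z$ with continuous embeddings $D_A(\alpha,p)\subset Z\subset X$, where $D_A(\alpha,p)$ is the real interpolation space. The part $A_Z$ of $A$ in $Z$ generates an analytic semigroup with $\|e^{tA_Z}\|\le e^{\omega_Zt}$.
- (iii) $F:D_A(\alpha,p)\to X$ is $C^{1,1}_{\rm loc}$. For $z$ in its domain, $F(z)\in Z$ and $\langle F(z),z^*\rangle\le a|z|_Z$ whenever $z^*\in\partial|z|_Z$. Moreover, $|F(z)|\le\beta(|z|_Z)+\rho(|z|_Z)|z|_{\alpha,p}$ with $\beta,\rho$ continuous.

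We treat both cases at once. Set $R_n=n(n-A)^{-1}$, $A_n=AR_n$, and

$$E=X,\ \ \alpha=0,\ \ P_n=I\ \text{ under (SL)};\qquad E=D_A(\alpha,p),\ \ P_n=R_n\ \text{ under (SL′)}.$$

Initial states are taken in $E$. Since $h$ is coercive, only controls in $L^p_{\rm loc}$ matter. The formulation of the problem presupposes that

**(G)** for all $x\in E$ and $u\in L^p_{\rm loc}([0,\infty[;U)$, the state exists in $C([0,\infty[;E)$.

This is automatic under (SL). It is also automatic under (SL′) when $B\in\mathscr L(U;Z)$, which is the case in which the a priori estimate [6, (4.8)] applies (see Proposition 2.3).

**DEFINITION 1.1** (see [6]). A function $V\in C^{0,1}_{\rm loc}(E)$ is a *generalized viscosity solution* of (1.3) if, for each $T>0$, the viscosity solution $W_n$ (in the sense of [11]) of

$$-\partial_tW_n+H(B^*\nabla W_n)-\langle A_nx+F(P_nx),\nabla W_n\rangle=g(x),\qquad W_n(T,x)=V(P_nx),\tag{1.4}$$

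satisfies $W_n(t,x)\to V(x)$ on $[0,T]\times D(A)$.

Under (SL) this is the definition of [6]. Under (SL′) it involves two conventions. First, the terminal datum, printed as $V(x)$ in [6], is written $V(P_nx)$, because $V$ is defined only on $E$ (but see Remark 3.3). Second, $W_n$ is understood to be the value function associated with (1.4), because the regularized dynamics may blow up (see Proposition 3.1 and Remark 6.3).

We denote by $\nabla^+V(x)$ the set of all $q\in X^*$ such that

$$V(x+z)\le V(x)+\langle z,q\rangle+o(|z|)\quad\text{as }|z|_E\to0 .$$

The main theorem of [6], Theorem 4.4 there, states that for a stable problem $V_\infty$ is a generalized viscosity solution, and that at each point there is an optimal pair satisfying

$$u^*(t)\in-DH(B^*\nabla^+V_\infty(y^*(t))),\qquad t\ge0.\tag{1.5}$$

As printed, this is false. Its proof applies finite-horizon results to the terminal cost $V_\infty$, whose regularity is not checked. In fact $V_\infty$ need not be locally Lipschitz, and the right-hand side of (1.5) can be empty (Example 6.1). Under (SL′), both (G) and the existence of optimal pairs can fail (Example 6.2).

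Theorem 4.4 below shows that these are the only obstructions. It also shows that, given (G), all the printed conclusions hold when $B$ has a bounded right inverse.

The argument of [6] passes to the limit in the horizon. It rests on the theory of the Cauchy problem in [7], the maximum principle of [3], and the feedback results of [2] and [5]. For uniqueness it also uses semiconcavity, Hölder regularity of optimal pairs, and a nonsmooth chain rule. None of these is used here. One perturbation lemma for (1.2), proved in § 2, gives both the convergence of $W_n$ (§ 3) and the existence of optimal pairs (§ 4). The feedback formula comes from one variation of the control, with no dual arc. Uniqueness takes a few lines (§ 5). The examples are in § 6, and the proofs do not depend on them.

Later work on parabolic problems includes [8] on the finite-horizon Mayer problem, [13] on boundary control, and [15] on differentiability of local value functions near the origin. In finite dimensions it is known that undiscounted value functions may be discontinuous. Motta and Sartori [17] prove minimality and uniqueness results close to those of § 5, and in [1] Lipschitz continuity is taken as a hypothesis.

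Our tools are classical. The compactness argument appears already in [6], Proposition 3.1 is the usual dynamic programming computation [4], and Proposition 3.2 is a $\Gamma$-convergence argument. Viewing stationary solutions as fixed points is familiar from weak KAM theory [12]. Lemma 4.2 uses Pontryagin's needle variation. Lemma 4.3 adapts to unbounded controls the device of joining nearby trajectories, for which see [9].

## 2. Preliminaries

In this section we assume (SL) or (SL′) and fix $T>0$. Put $p'=p/(p-1)$, $K(t)=e^{tA}$ and $K_n(t)=P_ne^{tA_n}$. Convolution on $[0,T]$ is denoted by $*$.

We use the following standard facts [16]: $D(A)$ is dense in $E$, the semigroup is strongly continuous in $E$, and $|x|_E\le C|x|^{1-\alpha}|x|_{D(A)}^\alpha$. It follows that $K(t):X\to E$ is compact for $0<t\le T$, with norm at most $Ct^{-\alpha}$. Since $\alpha p'<1$,

$$K\in L^{p'}(0,T;\mathscr L(X;E)).$$

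By the contraction principle, (1.2) has a unique local solution in $E$, which continues as long as it stays bounded.

**LEMMA 2.1.** (i) *$K_n\to K$ in $L^{p'}(0,T;\mathscr L(X;E))$, and $e^{\cdot A_n}\to K$ in $L^{p'}(0,T;\mathscr L(X))$. If $x_n\to x$ in $E$, then $K_nx_n\to Kx$ in $C([0,T];E)$.*

(ii) *If $f_j\to0$ weakly in $L^p(0,T;X)$, then $K*f_j\to0$ in $C([0,T];E)$.*

*Proof.* (i) Choose $\theta\in\,]\pi/2,\pi[$ and $r>0$ such that $\|(\mu-A)^{-1}\|\le C/|\mu|$ for $|\arg\mu|\le\theta$, $|\mu|\ge r$. Let $\Sigma=\{|\arg\lambda|\le\theta,\ |\lambda|\ge2r\}$. For $\lambda\in\Sigma$ and $n\ge2r$, define $\mu$ by $1/\mu=1/\lambda+1/n$. Then $|\arg\mu|\le\theta$ and $r\le|\mu|\le|\lambda|/\sin\theta$. From $\lambda-A_n=(\lambda/\mu)(\mu-A)R_n$ we get

$$R_n(\lambda-A_n)^{-1}=\frac\mu\lambda(\mu-A)^{-1},\qquad(\lambda-A_n)^{-1}=\frac1\lambda\Big(I+\frac\mu\lambda A(\mu-A)^{-1}\Big).$$

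These operators are bounded by $C|\lambda|^{\alpha-1}$ and converge to $(\lambda-A)^{-1}$, the first in $\mathscr L(X;E)$ and the second in $\mathscr L(X)$. On $\partial\Sigma$, the $L^{p'}(0,T)$ norm of $e^{\lambda t}$ is at most $C|\lambda|^{-1/p'}$, and $|\lambda|^{\alpha-1-1/p'}$ is integrable. The first two claims follow by dominated convergence in

$$e^{tA_n}=\frac1{2\pi i}\int_{\partial\Sigma}e^{\lambda t}(\lambda-A_n)^{-1}d\lambda .$$

By Yosida's approximation theorem [18], the $K_n(t)$ are uniformly bounded in $X$ and converge strongly to $K(t)$, uniformly on $[0,T]$. They commute with $A$, so the same holds in $D(A)$. By interpolation and density it holds in $E$.

(ii) Translations are continuous in $L^{p'}$, so the functions $K*f_j$ are equicontinuous in $E$. For fixed $t$ write

$$(K*f_j)(t)=e^{\varepsilon A}(K*f_j)(t)+\big((K-K(\cdot+\varepsilon))*f_j\big)(t).$$

The last term is small with $\varepsilon$, uniformly in $j$. The other tends to $0$ in $E$, because $(K*f_j)(t)\to0$ weakly in $X$ and $e^{\varepsilon A}$ is compact. □

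Consider now the regularized equation

$$y'=A_ny+F(P_ny)+Bu,\qquad y(0)=x.\tag{2.1}$$

We allow $n=\infty$, with $A_\infty=A$ and $P_\infty=I$, so that (2.1) includes (1.2).

**LEMMA 2.2.** *Let $n_j\to\infty$ (possibly $n_j\equiv\infty$), $x_j\to x$ in $E$, and $u_j\to u$ weakly in $L^p(0,T;U)$. Suppose that the solution $y$ of (1.2) exists on $[0,T]$. Then for large $j$ so does the solution $y_j$ of (2.1) with data $n_j,x_j,u_j$, and*

$$y_j\to y\ \text{ in }C([0,T];X),\qquad P_{n_j}y_j\to y\ \text{ in }C([0,T];E).$$

*Proof.* Write $n=n_j$. Take a ball of $E$ containing $y([0,T])$ in its interior. Composing $F$ with the radial retraction onto this ball makes it globally Lipschitz, say with constant $L$. Set

$$\Phi_j(z)=K_nx_j+K_n*(F(z)+Bu_j),\qquad z\in C([0,T];E).$$

Choose $\lambda>0$ with $L\int_0^Te^{-\lambda t}\|K(t)\|_{\mathscr L(X;E)}dt<1/2$. For large $j$, the map $\Phi_j$ is a $\frac12$-contraction for the norm $\sup_te^{-\lambda t}|z(t)|_E$. By Lemma 2.1,

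$$\Phi_j(y)-y=(K_nx_j-Kx)+(K_n-K)*(F(y)+Bu_j)+K*B(u_j-u)\to0 .$$

Hence the fixed points satisfy $\|z_j-y\|\le2\|\Phi_j(y)-y\|\to0$. In particular, for large $j$ they stay in the ball where $F$ was not changed.

Define $y_j=e^{\cdot A_n}x_j+e^{\cdot A_n}*(F(z_j)+Bu_j)$. Then $P_ny_j=z_j$, so $y_j$ solves (2.1). Since $F(z_j)\to F(y)$ uniformly, the same splitting with $e^{\cdot A_n}$ in place of $K_n$ gives $y_j\to y$ in $C([0,T];X)$. □

The next result serves only to check (G).

**PROPOSITION 2.3.** *Property* (G) *holds under* (SL). *It holds under* (SL′) *if $B\in\mathscr L(U;Z)$.*

*Proof.* Under (SL) put $Z=X$ and $\omega_Z=\omega$. Suppose first that $u$ is $C^1$. By the smoothing theorem for locally Lipschitz nonlinearities [14, Thm. 3.5.2], for $t>0$ the solution is classical and $y'$ is continuous with values in $D((\omega+1-A)^\sigma)$ for every $\sigma<1$. Hence $y'$ is continuous in $Z$, and $Ay=y'-F(y)-Bu\in Z$. As $A_Z-\omega_Z$ is dissipative,

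$$\frac{d^-}{dt}|y|_Z\le(\omega_Z+a)|y|_Z+|Bu|_Z,\quad\text{so}\quad|y(t)|_Z\le e^{|\omega_Z+a|t}\Big(|x|_Z+\int_0^t|Bu|_Z\,ds\Big).$$

By Lemma 2.2 the last bound extends to $u\in L^p$. It gives $|F(y)|\le C(1+|y|_E)$ on bounded time intervals, and the singular Gronwall lemma excludes blow-up. □

## 3. Generalized solutions as fixed points

In this section we assume (SL), or (SL′) and (G). For $\phi:E\to[0,\infty[$ define

$$Q^n_t\phi(x)=\inf_u\Big\{\int_0^t\{g(y)+h(u)\}\,ds+\phi(P_ny(t))\Big\},\qquad Q_t=Q_t^\infty.\tag{3.1}$$

Here $y$ solves (2.1), $u$ ranges over the $L^p$ controls for which $y$ exists on $[0,t]$, and $\inf\emptyset=+\infty$.

**PROPOSITION 3.1.** *Let $0\le V\in C^{0,1}_{\rm loc}(E)$ and $\omega<n<\infty$. Then $W_n(t,x)=Q^n_{T-t}V(x)$ satisfies (1.4) in the viscosity sense wherever it is finite. Under* (SL) *it is finite and uniformly continuous on bounded sets, and so it is the solution named in Definition 1.1.*

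*Proof.* The terminal condition is clear. Let $t<T$, $W_n(t,x)<\infty$ and $(b,q)\in\mathbf R\times X^*$. Put

$$c=b+\langle A_nx+F(P_nx),q\rangle+g(x).$$

We must show that $H(B^*q)\le c$ if $(b,q)$ is a Fréchet supergradient of $W_n$ at $(t,x)$, and that $H(B^*q)\ge c$ if it is a subgradient.

Let the controls $u_\varepsilon$ be bounded in $L^p$, so that $m_\varepsilon=\int_t^{t+\varepsilon}|u_\varepsilon|\,ds\to0$. On $[t,t+\varepsilon]$, the regularized state with $y(t)=x$ stays within $O(\varepsilon+m_\varepsilon)$ of $x$. Therefore

$$\begin{aligned}I_\varepsilon&:=\int_t^{t+\varepsilon}\{g(y)+h(u_\varepsilon)\}\,ds+b\varepsilon+\langle y(t+\varepsilon)-x,q\rangle\\&=\varepsilon c+\int_t^{t+\varepsilon}\{h(u_\varepsilon)+\langle u_\varepsilon,B^*q\rangle\}\,ds+o(\varepsilon).\end{aligned}$$

For a supergradient, take $u_\varepsilon\equiv v$. Dynamic programming gives $I_\varepsilon\ge o(\varepsilon)$. Since $v$ is arbitrary, $H(B^*q)\le c$.

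For a subgradient, take $u_\varepsilon$ optimal to within $\varepsilon^2$. Then $I_\varepsilon\le o(\varepsilon+m_\varepsilon)$. The last integrand is at least $|u_\varepsilon|-C$, so $m_\varepsilon=O(\varepsilon)$. It is also at least $-H(B^*q)$, so $c\le H(B^*q)$.

Under (SL) we have $\frac d{ds}|y|\le(\|A_n\|+a)|y|+|Bu|$. For bounded $x$, comparison with $u=0$ restricts the infimum to a fixed ball of $L^p$. The corresponding states are bounded, hence uniformly Lipschitz in $x$ and uniformly Hölder continuous in time. To compare two horizons, truncate the control or extend it by zero. This gives $|W_n(t,x)-W_n(t',x')|\le C(|x-x'|+|t-t'|^{1/p'})$. □

**PROPOSITION 3.2.** *A nonnegative $V\in C^{0,1}_{\rm loc}(E)$ is a generalized viscosity solution of (1.3) if and only if $Q_tV=V$ on $E$ for all $t>0$.*

*Proof.* We claim that, for $n_j$ and $x_j$ as in Lemma 2.2,

$$Q_t^{n_j}V(x_j)\to Q_tV(x).\tag{3.2}$$

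Applying the lemma to each fixed control gives $\limsup_jQ_t^{n_j}V(x_j)\le Q_tV(x)<\infty$.

For the converse, pass to a subsequence realizing the lower limit and choose $u_j$ optimal to within $1/j$. These controls are bounded in $L^p$, so we may suppose that $u_j\to u$ weakly. By Lemma 2.2, the terms of (3.1) containing $g$ and $V$ converge. The term containing $h$ is weakly lower semicontinuous, by convexity. So the lower limit is at least the cost of $u$, and (3.2) follows.

With $x_j=x$, (3.2) says that $W_n(t,x)\to Q_{T-t}V(x)$. With $n_j=\infty$, it says that $Q_tV$ is continuous on $E$. As $D(A)$ is dense in $E$, the proposition is proved. □

*Remark 3.3.* Suppose that $V$ extends to a nonnegative continuous function on $X$. Since $y_j\to y$ in $X$, the same proof gives (3.2) with terminal cost $V(y(t))$. So the two ways of writing the terminal datum in (1.4) lead to the same limit.

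## 4. Existence

In this section we assume (SL), or (SL′) and (G), and we suppose that the problem is stable. Splitting and concatenating controls at time $t$ gives

$$Q_tV_\infty=V_\infty.\tag{4.1}$$

For an optimal pair at $x$ it also gives

$$V_\infty(x)=J_t(u^*,x)+V_\infty(y^*(t)).\tag{4.2}$$

**PROPOSITION 4.1.** *There is an optimal pair at every $x\in E$.*

*Proof.* A minimizing sequence $u_j$ is bounded in $L^p(0,\infty;U)$, so we may suppose that it has a weak limit $u^*$. By Lemma 2.2 with $n_j=\infty$ and the convexity of $h$, we have $J_T(u^*,x)\le\liminf_jJ_T(u_j,x)\le V_\infty(x)$ for every $T$. Let $T\to\infty$. □

Since $h$ is strictly convex and superlinear, $h(v)+\langle v,w\rangle$ has exactly one minimum point $v$. By convex duality, $H$ is Gâteaux differentiable and this point is $-DH(w)$.

**LEMMA 4.2.** *Let $(u^*,y^*)$ be an optimal pair. For almost every $t>0$,*

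$$u^*(t)=-DH(B^*q)\quad\text{for all }q\in\nabla^+V_\infty(y^*(t)).$$

*Proof.* Let $t$ be a Lebesgue point of $u^*$ and $h(u^*)$, and let $v\in U$. Replace $u^*$ by $v$ on $[t-\varepsilon,t]$, and call the new state $y_\varepsilon$. It equals $y^*$ up to time $t-\varepsilon$, and $y_\varepsilon\to y^*$ in $C([0,t];E)$ by Lemma 2.2. Hence, in $X$,

$$\begin{aligned}y_\varepsilon(t)-y^*(t)&=\int_{t-\varepsilon}^te^{(t-s)A}\{F(y_\varepsilon)-F(y^*)+B(v-u^*)\}\,ds\\&=\varepsilon B(v-u^*(t))+o(\varepsilon).\end{aligned}$$

By (4.1) and (4.2),

$$0\le\varepsilon\{h(v)-h(u^*(t))\}+V_\infty(y_\varepsilon(t))-V_\infty(y^*(t))+o(\varepsilon).\tag{4.3}$$

If $q\in\nabla^+V_\infty(y^*(t))$, we divide by $\varepsilon$ and obtain

$$h(u^*(t))+\langle u^*(t),B^*q\rangle\le h(v)+\langle v,B^*q\rangle.$$

Since $v$ is arbitrary, $u^*(t)=-DH(B^*q)$. □

The next lemma is needed only for part (iv) of the theorem.

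**LEMMA 4.3.** *Suppose that $B$ has a right inverse $B^{-1}\in\mathscr L(X;U)$. Then $V_\infty\in C^{0,1}_{\rm loc}(E)$, and $\nabla^+V_\infty(x)\ne\emptyset$ for all $x\in E$.*

*Proof.* Let $|x|_E\le r$. All constants below depend only on $r$ and the data.

The arc $w(s)=(1-s)e^{sA}x$ joins $x$ to $0$ on $[0,1]$, with the bounded control $-B^{-1}\{e^{sA}x+F(w(s))\}$. Hence $V_\infty(x)\le C+V_\infty(0)$.

Let $(u,y)$ be optimal at $x$. Then $\|u\|_{L^p}\le C$. The integral equation and Hölder's inequality give constants $\tau,r_1>0$ such that $|y|_E\le r_1$ on $[0,\tau]$. Let $L$ bound $DF$ and its Lipschitz constant on the ball of radius $r_1+1$. Decrease $\tau$ so that $L\int_0^\tau\|K\|_{\mathscr L(X;E)}ds\le1/2$.

We steer $x+z$ to $y(\tau)$, changing $u$ only where it is bounded. By Chebyshev's inequality, there is a constant $M$ such that $S=\{s\in[0,\tau]:|u(s)|\le M\}$ has measure $|S|\ge\tau/2$. Put

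$$\chi(s)=\frac{|S\cap[s,\tau]|}{|S|},\qquad N(s,\zeta)=\int_0^1DF\big(y(s)+\sigma\chi(s)\zeta\big)\zeta\,d\sigma.$$

Then $\chi N=F(y+\chi\zeta)-F(y)$, and $N=DF(y)\zeta$ where $\chi=0$. So on the unit ball of $E$ the map $N(s,\cdot)$ is $L$-Lipschitz, and $|N(s,\zeta)-DF(y(s))\zeta|\le L|\zeta|_E^2$.

For $|z|_E$ less than a constant $\delta>0$, the contraction principle solves

$$\zeta=Kz+K*N(\cdot,\zeta),\qquad\eta=Kz+K*(DF(y)\eta)$$

in the unit ball of $C([0,\tau];E)$, and $\eta$ is linear in $z$. In the norms of $L^\infty(0,\tau;E)$ and $L^1(0,\tau;E)$, Young's inequality gives

$$\|\zeta\|_\infty\le C|z|_E,\qquad\|\zeta\|_1+\|\eta\|_1\le C|z|,\qquad\|\zeta-\eta\|_1\le\|\zeta\|_\infty\|\zeta\|_1.\tag{4.4}$$

By the product rule, $y+\chi\zeta$ is the state starting from $x+z$ with control $u+\chi'B^{-1}\zeta$. It equals $y$ at time $\tau$. Since $\chi'=-1_S/|S|$, the control changes only on $S$, and stays bounded there. Thus (4.1), (4.2), Taylor's formula and (4.4) yield

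$$\begin{aligned}V_\infty(x+z)-V_\infty(x)&\le\int_0^\tau\{g(y+\chi\zeta)-g(y)+h(u+\chi'B^{-1}\zeta)-h(u)\}\,ds\\&\le\int_0^\tau\{\chi\langle\eta,Dg(y)\rangle+\chi'\langle B^{-1}\eta,Dh(u)\rangle\}\,ds+C|z|\,|z|_E .\end{aligned}$$

The last integral is linear in $z$ and bounded by $C|z|$. It therefore defines an element of $\nabla^+V_\infty(x)$. We also get $V_\infty(x+z)-V_\infty(x)\le C|z|$ for $|x|_E\le r$ and $|z|_E<\delta$. Subdividing segments gives the Lipschitz estimate on the ball. □

We can now state the main result.

**THEOREM 4.4.** *Assume* (SL), *or* (SL′) *and* (G), *and let problem (1.1)–(1.2) be stable.*

(i) *There is an optimal pair at every $x\in E$.*

(ii) *$V_\infty$ is a generalized viscosity solution of (1.3) if and only if $V_\infty\in C^{0,1}_{\rm loc}(E)$.*

(iii) *After a change of $u^*$ on a null set, every optimal pair satisfies (1.5) at all $t\ge0$ for which $\nabla^+V_\infty(y^*(t))\neq\emptyset$.*

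(iv) *If $B$ has a bounded right inverse, then $V_\infty$ is a generalized viscosity solution of (1.3), and the formula in* (iii) *holds for all $t\ge0$.*

*Proof.* Part (i) is Proposition 4.1. In (ii), the condition is necessary by Definition 1.1, and sufficient by (4.1) and Proposition 3.2. Part (iii) follows from Lemma 4.2: at the exceptional times, redefine $u^*(t)$ as any element of the right-hand side of (1.5), if there is one. Lemma 4.3 then gives (iv). □

*Remark 4.5.* Assume (SL) and let $V_\infty$ be locally Lipschitz. Then, for any $B$, formula (1.5) holds almost everywhere with Clarke's gradient $\partial V_\infty$ [10] in place of $\nabla^+V_\infty$. Indeed, let $V_\infty^\circ$ be Clarke's directional derivative. In (4.3) take $v=u^*(t)+\sigma w$, and let $\varepsilon\downarrow0$ and then $\sigma\downarrow0$. This gives

$$-\langle w,Dh(u^*(t))\rangle\le V_\infty^\circ(y^*(t);Bw)\quad\text{for all }w\in U.$$

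The Hahn–Banach theorem provides $q\in\partial V_\infty(y^*(t))$ with $B^*q=-Dh(u^*(t))$, that is, $u^*(t)=-DH(B^*q)$.

## 5. Uniqueness

Proposition 3.2 allows us to compare solutions without differentiating them.

**THEOREM 5.1.** *Under the assumptions of Theorem 4.4, let $V\ge0$ be a generalized viscosity solution of (1.3). For every optimal pair at $x\in E$,*

$$V_\infty(x)\le V(x)\le V_\infty(x)+\liminf_{t\to\infty}V(y^*(t)).\tag{5.1}$$

*Suppose also that $g(0)=h(0)=0$, that $B$ has a bounded right inverse, and that from every $x\in E$ there starts an optimal state with $\liminf_{t\to\infty}|y^*(t)|_E=0$. Then $V_\infty$ is the unique nonnegative generalized viscosity solution vanishing at $0$.*

*Proof.* By Proposition 3.2, $V(x)=Q_tV(x)\le J_t(u^*,x)+V(y^*(t))$. This gives the second inequality.

For the first, use $Q_1V=V$ successively on the intervals $[k-1,k]$, choosing controls optimal to within $\varepsilon2^{-k}$. Their concatenation $u$ satisfies $J_k(u,x)+V(y(k))\le V(x)+\varepsilon$ for all $k$. As $V\ge0$, we get $V_\infty(x)\le V(x)+\varepsilon$.

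Under the additional assumptions, $V_\infty$ is a solution by Theorem 4.4(iv). The one-sided bound on $F$, taken at the origin, forces $F(0)=0$. Hence $V_\infty(0)=0$. Uniqueness follows from (5.1). □

*Remark 5.2.* Under (SL) this contains [6, Thm. 5.4], where $y^*\in L^r(0,\infty;X)$ is assumed and, according to the introduction of that paper, $B$ is invertible. Under (SL′) we measure the decay of $y^*$ in $E$. If decay is known only in $X$, then (5.1) gives $V=V_\infty$ for those $V$ with $V(x)\to0$ as $|x|\to0$. The proof in [6] also uses this property, and we make no claim without it.

## 6. Counterexamples

We show that none of the three provisos in Theorem 4.4 can be dropped.

*Example 6.1.* Let $X=U=\mathbf R$, $A=B=0$, and

$$F(x)=-x^3,\qquad h(u)=u^2,\qquad g(x)=\theta|x|^{2+\theta},\qquad0<\theta\le1.$$

Then (SL) holds, the optimal control is $0$, and $y(t)=x(1+2x^2t)^{-1/2}$. Since $\frac d{dt}|y|^\theta=-g(y)$, the problem is stable and

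$$V_\infty(x)=|x|^\theta .$$

For $\theta<1$ this function is not locally Lipschitz, so it is not a generalized viscosity solution. For $\theta=1$ it is Lipschitz, but $\nabla^+V_\infty(0)=\emptyset$. Thus (1.5) fails at every time for the optimal pair at $0$.

Even continuity can fail. For $F(x)=x-x^3$ and $g(x)=x^2(1-x^2)^2$, the same computation gives $V_\infty(0)=0$ and $V_\infty(x)=(1-x^2)^2/4$ for $x\ne0$.

*Example 6.2.* We construct a stable problem satisfying (SL′) for which (G) fails. It has a point with no optimal pair, even after the controls with exploding states are discarded.

Let $U=\ell^2$ and $X=\mathbf R^2\times\ell^2$, with points $(\xi,\sigma,v)$. Let $Z=\mathbf R^2\times\ell^1$, with norm $|\xi|+|\sigma|+|v|_{\ell^1}$. Put $(\Lambda v)_k=k^4v_k$ for $k\ge1$, and

$$A(\xi,\sigma,v)=(\xi,0,-\Lambda v),\qquad Bu=(0,0,u),\qquad F(\xi,\sigma,v)=\kappa(\xi)e^\sigma\Big(0,\sum_kv_k,-v\Big).$$

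Here $\kappa\ge0$ is smooth, equal to $1$ for $\xi\le e$ and to $0$ for $\xi\ge e^2$. Take $h(u)=|u|^2$, $p=2$ and $\alpha=1/4$. Then $E=\mathbf R^2\times\{v:\sum k^2v_k^2<\infty\}\subset Z$. For all $z\in Z$ and $z^*\in\partial|z|_Z$,

$$\langle F(z),z^*\rangle\le\kappa(\xi)e^\sigma\Big(\Big|\sum_kv_k\Big|-|v|_{\ell^1}\Big)\le0.$$

Let $g=\psi(\xi)\Psi(\sigma)$. Here $\psi\ge0$ is smooth, supported in $[e^2,e^3]$, and satisfies $\int\psi(e^t)\,dt=1$. The smooth function $\Psi>0$ is chosen below. Then (SL′) holds. The zero control has a global state (Proposition 2.3 with $B=0$) and finite cost, so the problem is stable.

Start from $x=(1,0,(9,0,0,\dots))$. For $0\le t<1$ and $s=1-t$, set

$$\xi=e^t,\qquad\sigma=-9\log s,\qquad v_k=9s^{10}(1-s^2)^{k-1}.$$

Since $\sum v_k=9s^8$, this arc solves (1.2) with $u=v'+\Lambda v+s^{-9}v$. Summing geometric series gives $|v'|_{\ell^1}\le108$, $|\Lambda v|_{\ell^1}\le216$ and $|s^{-9}v|_{\ell^2}\le9$. So a bounded control produces blow-up at $t=1$, and (G) fails.

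If this control is switched off at a time $t_0<1$, the state is global, $v$ stays nonnegative, and $\sigma(2)\ge-9\log(1-t_0)$. Hence the nondecreasing function

$$m(c)=\inf\{\|u\|_{L^2}^2:\text{ the state from $x$ is global and }\sigma(2)\ge c\}$$

has a finite limit $m_\infty$ as $c\to+\infty$. Choose a smooth $\Psi>m_\infty-m$ tending to $0$ at $+\infty$.

Along any global state from $x$, $\sigma$ is constant for $t\ge2$. Therefore

$$J_\infty(u,x)=\|u\|_{L^2}^2+\Psi(\sigma(2))\ge m(\sigma(2))+\Psi(\sigma(2))>m_\infty .$$

On the other hand, $V_\infty(x)\le m(c)+\sup_{[c,\infty[}\Psi$, which tends to $m_\infty$. So the infimum is not attained.

*Remark 6.3.* Under (SL′), equation (2.1) can blow up even when (G) holds. Take $X=Z=\mathbf C$ as a real plane, $A=i$, $B=0$ and $F(z)=-i|z|^2z$. Then $\langle F(R_ny),y\rangle=|R_n|^2({\rm Im}\,R_n)|y|^4$ with ${\rm Im}\,R_n>0$, so large solutions explode. This is the reason for the second convention after Definition 1.1.
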